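# Weak Exogeneity and the Best Spurious Fit in Single-Equation Cointegration Modelling

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we ask how much fit a single-equation error correction model gains from a search over irrelevant integrated series, and whether the answer depends on weak exogeneity. We consider a Gaussian system in which a fixed block contains all relevant variables. The other $N$ series are I(1), not cointegrated and weakly cross-correlated, and their trends carry no additional information on the error of the equation. Let $R^2$ be the share of the variance of that error explained by the shocks to the common trends. It equals zero under weak exogeneity and one in the absence of error correction. As $N,T\to\infty$ with $\log N=o(T^{1/5})$, the largest likelihood ratio statistic for adding a fixed number $k$ of irrelevant lagged levels grows like $(1+R^2)k\log N$. For $R<1$ it is asymptotically normal, with variance $(1-R^2)(1+3R^2)k\log N$. We also obtain the spurious error correction that the search creates. Finally, for $N\asymp T^a$ and a slowly growing bound on the model size, BIC excludes the levels of all $N$ series if $a<1/(1+R^2)$, and selects a diverging number of them if $a>1/(1+R^2)$.

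*JEL-Codes*: C32, C52, C55

## 1 Introduction

In this paper we study the long-run relations that an automated search finds by chance. Smeekes and Wijler (2021), henceforth SW, select the regressors of a conditional error correction model by penalized regression. They prove selection consistency without assuming weak exogeneity, whose failure they associate with a loss of efficiency and interpretability. This leaves a natural question: does weak exogeneity affect how easily an *irrelevant* series enters the long-run relation?

One might expect that it does not, since weak exogeneity concerns the adjustment of the relevant variables and the irrelevant series may be independent of all of them. We show that it does. Weak exogeneity halves the largest fit that irrelevant levels can produce, relative to a system without cointegration. The number of such series that BIC can screen then rises from about $\sqrt T$ to about $T$.

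For independent observations, Fan, Shao and Zhou (2018) and Fan and Zhou (2016) derive the distribution of the best spurious fit. With $k$ out of $N$ uncorrelated regressors, the likelihood ratio statistic grows like $2k\log N$ and has fluctuations of extreme value type. The corresponding boundary $N=\sqrt T$ for BIC appears in Chen and Chen (2008), and in Reale et al. (2026) for stable autoregressions.

For many integrated regressors, Wijler (2022) and Mei and Shi (2024) bound restricted eigenvalues and scores. The bound of Mei and Shi on the largest standardized score is of order $(\log N)^{3/2}$ at best, or $(\log N)^3$ after squaring. Chen et al. (2026) establish oracle properties of folded concave penalties under cointegration. These papers give sufficient penalties, in the latter two cases for non-Gaussian data, but do not determine the smallest penalty that works.

Spurious findings also arise without a search. Phillips (1998) shows that a growing number of independent random walks can reproduce a stochastic trend. Onatski and Wang (2018) and Bykhovskaya and Gorin (2022) analyze the over-rejection of system tests when $N$ and $T$ are proportional.

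We make three contributions, under the Gaussian assumptions of Section 2. First, we derive the limit distribution of the best spurious fit of integrated regressors in an error correction model, which to our knowledge is new. Both the constant and the type of the limit generally differ from those for independent data. Second, we determine the resulting distortion of the long-run coefficients. Third, we find the critical penalty for excluding irrelevant levels.

Our proofs compare the search with a single generalized least squares regression, using ideas from random coding. Harbuzova, Ordentlich and Polyanskiy (2026) pair a ridge-type distortion with a log-determinant rate for rescaled Gaussian codewords. Venkataramanan, Sarkar and Tatikonda (2014) construct sparse approximations one term at a time, and Dembo and Kontoyiannis (2002) discuss Gaussian fluctuations of log-probabilities of randomly centred balls. Appendix B develops the finite-sample versions needed here, which allow free coefficients, correlated regressors and the spectrum of a random walk.

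Section 2 presents the model and Section 3 the search. Section 4 contains the results and Section 5 concludes. The main proofs are in Appendix A, with supporting results in Appendices B and C.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ the Frobenius norm, and $\lambda_l(\cdot)$ the $l$-th largest eigenvalue. The constant $K$ may change between lines but does not depend on $N$ or $T$. "With high probability" means with probability tending to one.

## 2 The High-Dimensional Error Correction Model

### 2.1 Data Generating Process

We observe $z_t=(y_t,x_t')'=(z_{1t}',z_{2t}')'$. The *core* $z_{1t}$ has dimension $n$ and contains $y_t$. The $N$ elements of $z_{2t}$ are the *candidates*. The data satisfy

$$z_t=\mu+\tau t+\zeta_t,\qquad \Delta\zeta_t=AB'\zeta_{t-1}+\sum_{j=1}^p\Phi_j\Delta\zeta_{t-j}+\epsilon_t,$$

where $A$ and $B$ have full column rank $r\ge0$, and $n$ and $p$ are fixed.

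**Assumption 1.** The $\epsilon_t$ are i.i.d. $\mathcal N(0,\Sigma)$ with $K^{-1}I\preceq\Sigma\preceq KI$. The I(1) conditions of the Granger representation theorem (Johansen, 1995, Theorem 4.2) hold, and $\Delta\zeta_t$ and $B'\zeta_t$ are stationary. In the resulting representation, with initial values absorbed in $\mu$,

$$\zeta_t=\sum_{i=1}^t\xi_i+u_t,\qquad \xi_t=C\epsilon_t,\qquad u_t=\sum_{l\ge0}C_l\epsilon_{t-l},$$

we have $\|C\|+\sum_l\|C_l\|\le K$.

Recall that $C+C_0=I$ and that the kernel of $C$ is the span of $A$. We call $\xi_t=(\xi_{1t}',\xi_{2t}')'$ the trend shocks.

### 2.2 Single-Equation Representation

Let $\epsilon_{y,t}=(1,-\pi_0')\epsilon_t$ be the residual from projecting the first innovation on the others, and let $\sigma^2$ be its variance. The conditional model of SW is

$$\Delta y_t=\delta'z_{t-1}+\pi'w_t+\mu_0+\tau_0t+\epsilon_{y,t},\qquad t=1,\dots,T, \tag{1}$$

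with $w_t=(\Delta x_t',\Delta z_{t-1}',\dots,\Delta z_{t-p}')'$, $\delta=B\alpha$ and $\alpha=A'(1,-\pi_0')'$. Let $S_\delta$ and $S_\pi$ be the supports of $\delta$ and $\pi$. As in SW, $r^*$ is the dimension of the cointegration space of the series in $S_\delta$.

**Assumption 2.** Only core series have non-zero coefficients in $\delta$ and $\pi$. These coefficients and the covariance matrix of $(\epsilon_{y,t},\xi_{1t}')'$ do not depend on $N$ or $T$.

**Assumption 3.** $\Psi:=\operatorname{Var}(\xi_{2t}\mid\xi_{1t})\succeq K^{-1}I$ and $\operatorname{Cov}(\xi_{2t},\epsilon_{y,t}\mid\xi_{1t})=0$.

By the first condition, the candidates are I(1) and enter no cointegrating relation. The second holds if the two blocks are independent. It also holds in the correlated designs simulated by SW, as we show in Section 4.2.

### 2.3 A Measure of the Failure of Weak Exogeneity

Let $R^2$ be the squared multiple correlation between $\epsilon_{y,t}$ and $\xi_t$. By Assumptions 2 and 3 it can be computed from $\xi_{1t}$ alone and does not depend on $N$. The vectors $\xi_t$ and $A'\Sigma^{-1}\epsilon_t$ are uncorrelated and together determine $\epsilon_t$. Hence

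$$R^2=1-\sigma^{-2}\alpha'(A'\Sigma^{-1}A)^{-1}\alpha, \tag{2}$$

with $R^2=1$ when $r=0$. In particular, $R=1$ if and only if $\delta=0$.

Let $c$ be the first column of $C$. Then $\operatorname{Cov}(\xi_t,\epsilon_{y,t})=\sigma^2c$, so $R=0$ if and only if the first unit vector lies in the span of $A$. For $r=1$ this is the weak exogeneity condition $A=(a_1,0')'$ of Johansen (1992). A similar correlation governs the covariate-augmented unit root test of Hansen (1995).

## 3 The Search for Long-Run Relations

A model is a pair $(S,\mathcal I)$, where $S$ indexes elements of $z_{t-1}$ and $\mathcal I$ indexes elements of $w_t$. Every model contains a constant and a trend, and $\mathrm{RSS}(S,\mathcal I)$ is its least squares residual sum of squares.

Let $S_0=\{1,\dots,n\}$. For a set $J$ of candidates, define

$$\mathrm{LR}(J)=T\log\frac{\mathrm{RSS}(S_0,\mathcal I)}{\mathrm{RSS}(S_0\cup J,\mathcal I)},\qquad \mathrm{LR}_k^*=\max_{|J|=k}\mathrm{LR}(J).$$

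Here $\mathcal I\supseteq S_\pi$ is any set of bounded size. It may depend on $J$ and on the data, so the differences of the added series may be included. We call $\mathrm{LR}_k^*$ the best spurious fit.

We also consider a search that does not know the core. Let $(\hat S,\hat{\mathcal I})$ minimize

$$\mathrm{IC}(S,\mathcal I)=T\log \mathrm{RSS}(S,\mathcal I)+(\kappa_\delta|S|+\kappa_\pi|\mathcal I|)\log N \tag{3}$$

over all models with $|S|\le\bar k$ and $|\mathcal I|\le\bar k$. BIC corresponds to $\kappa_\delta=\kappa_\pi=\log T/\log N$.

## 4 Theoretical Results

### 4.1 Asymptotic Properties

Our first result is the limit distribution of the best spurious fit.

**Theorem 1.** *Let Assumptions 1–3 hold, let $k\ge1$ be fixed, and let $N,T\to\infty$ with $\log N=o(T^{1/5})$. If $R<1$, then*

$$\frac{\mathrm{LR}_k^*-(1+R^2)k\log N}{\sqrt{k\log N}}\overset{d}{\to}\mathcal N\big(0,(1-R^2)(1+3R^2)\big).$$

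*If $R=1$, then $\mathrm{LR}_k^*=2k\log N+O_p(\log\log N)$.*

For $R=0$ and $k=1$, each of the $N$ statistics is asymptotically $\chi^2_1$. Their maximum is nevertheless half that of $N$ independent $\chi^2_1$ variables, and it is normal rather than Gumbel. This holds even when the candidates are mutually independent.

**Remark 1.** The intuition is as follows. Searching among regressors with temporal covariance $\Gamma$ fits the errors about as well as the smoother $v\Gamma(I+v\Gamma)^{-1}$, where $v$ solves $\log\det(I+v\Gamma)=2k\log N$. The expected fit of this smoother is the derivative of the log-determinant with respect to $\log v$. For white noise the log-determinant is nearly linear in $v$, which gives $2k\log N$. For random walks it grows like $\sqrt v$, which gives $k\log N$. When $R>0$, removing a smooth component also makes the lagged core trends correlated with the error, as demeaning does in a Dickey–Fuller regression. This adds $R^2k\log N$.

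The last effect appears in the estimates. Let $\hat J$ attain $\mathrm{LR}_k^*$, and let $\hat\delta$ be the least squares estimator of $\delta$ in $(S_0\cup\hat J,\mathcal I)$, with zeros for the excluded series.

**Theorem 2.** *Under the conditions of Theorem 1, for any $R\in[0,1]$,*

$$\frac{T\operatorname{Cov}(\xi_{1t},\xi_t)(\hat\delta-\delta)}{k\log N}\overset{p}{\to}-2\operatorname{Cov}(\xi_{1t},\epsilon_{y,t}),\qquad \frac{T\,c'(\hat\delta-\delta)}{k\log N}\overset{p}{\to}-2R^2 .$$

If all series are independent random walks, then $C=I$ and the coefficient on $y_{t-1}$ is $-(2+o_p(1))k\log N/T$. The estimate tends to zero, in line with Remark 2 of SW. With high probability, however, it has the sign of genuine error correction, and each selected partner adds the same amount to the apparent speed of adjustment.

We next turn to selection.

**Theorem 3.** *Let Assumptions 1–3 hold, and let $N,T,\bar k\to\infty$ with $\bar k\log N=o(T^{1/5})$. Suppose that $\kappa_\delta\to\kappa\in(0,\infty)$ and $0\le\kappa_\pi\le K$.*

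1. *With high probability, $\hat S\supseteq S_\delta$ and $\hat{\mathcal I}\supseteq S_\pi$.*
2. *If $\kappa>1+R^2$, then with high probability $\hat S$ contains no candidate. If also $r^*=r$, then $\mathbb P(\hat S=S_\delta)\to1$.*
3. *If $\kappa<1+R^2$, then the number of candidates in $\hat S$ tends to infinity in probability.*

The condition $r^*=r$ holds when $r=0$, and when $r=1$ with $\delta\ne0$. The threshold does not involve $\kappa_\pi$, so it applies even if the short-run dynamics are overfitted. Taking $\kappa=1/a$ gives the result for BIC.

**Corollary 1.** *Let Assumptions 1–3 hold, with $N\asymp T^a$ for some $a>0$, $\bar k\to\infty$ and $\bar k\log T=o(T^{1/5})$. The probability that BIC selects the level of a candidate tends to zero if $a<1/(1+R^2)$, and to one if $a>1/(1+R^2)$.*

### 4.2 Implications for Particular Model Specifications

**No cointegration.** Let $n=1$ and let all series be independent random walks. By Theorem 1, the best model with $y_{t-1}$ and $k$ partners gains about $2ka\log T$ in fit, at a BIC cost of $(k+1)\log T$. It beats the true model if $a>(k+1)/(2k)$ and loses if the inequality is reversed. Thus, for $1/2<a<1$, BIC prefers the true model to every bivariate relation involving $y_t$, but prefers a larger spurious relation to the true model.

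**The designs of SW.** The high-dimensional designs in Section 5.1 of SW have $\Sigma_{ij}=0.8^{|i-j|}$, $\Phi_1=0.4I$, and matrices $A,B$ supported on the first 15 series. Let the dimension grow and take the first 16 series as the core. Then $\xi_{1t}$ determines the 16th innovation. Given that innovation, the later ones are independent of the earlier ones, so Assumption 3 holds.

In their design without weak exogeneity, $A=a_1B$, and $B$ has three consecutive blocks $(1,-1,-1,-1,-1)'$. Here $\alpha=a_1(1.8,0,0)'$ and

$$\sigma^2B'\Sigma^{-1}B=\begin{pmatrix}4.36&0.8&0\\0.8&5&0.8\\0&0.8&5\end{pmatrix}.$$

Formula (2) and Corollary 1 give the following values.

| Design | $R^2$ | Critical exponent $a$ for BIC |
|---|---|---|
| Weak exogeneity, $a_1\ne0$ | $0$ | $1$ |
| No weak exogeneity, $a_1\ne0$ | $0.234$ | $0.81$ |
| No cointegration, $a_1=0$ | $1$ | $1/2$ |

## 5 Conclusion

In the Gaussian systems considered here, a single measure of the failure of weak exogeneity determines the size of the best spurious fit, its limiting variance and the critical penalty. Weak exogeneity therefore matters for selection as well as for efficiency.

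Our results concern least squares subset search, and we do not claim the same threshold along the adaptive lasso path of SW. We do not treat the boundary $\kappa=1+R^2$, non-Gaussian errors, or candidates that are stationary or share strong factors. The proof determines the centring in Theorem 1 only up to order $\log\log N$, so the normal limit need not give accurate critical values at moderate $N$.

## Appendix A: Main Proofs

Put $L=\bar k\log N=o(T^{1/5})$. For Theorems 1 and 2, $\bar k$ is a sufficiently large constant. Let $e=(\epsilon_{y,1},\dots,\epsilon_{y,T})'/\sigma$. The $T\times2$ matrix $D$ contains the constant $\iota$ and the trend, and $M$ projects on its orthogonal complement. Let $U$ have ones strictly below the diagonal and zeros elsewhere, and let $\Xi$ have rows $\xi_t'$.

Let $s$ be the rank of $\operatorname{Var}(\xi_{1t})$, and fix $F_0$ such that $\eta_t=F_0'\xi_{1t}\sim\mathcal N(0,I_s)$. Put $\rho=\mathbb E(\eta_te_t)$, so that $\|\rho\|=R$, and $\tilde\xi_t=\xi_{2t}-\mathbb E(\xi_{2t}\mid\eta_t)$. Stack these vectors in the matrices $\eta$ and $\tilde\Xi$. By Assumption 3, $\tilde\Xi$ is independent of $(\eta,e)$ and has i.i.d. $\mathcal N(0,\Psi)$ rows.

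Let $G(S)$ be the squared norm of the projection of $e$ on the columns of $(D,U\Xi_S)$. It is increasing in $S$. With $H=(D,U\eta)$, the space defining $G(S_0\cup J)$ is spanned by $(H,U\tilde\Xi_J)$. Fixed-dimensional unit root theory (Park and Phillips, 1988) gives $G(S_0)=O_p(1)$.

Let $\tilde U$ be the Moore–Penrose inverse of the cyclic forward difference matrix. It is circulant, with eigenvalues $0$ and $(\exp(2\pi \mathrm il/T)-1)^{-1}$ for $l=1,\dots,T-1$. For any vector $x$, the increments of $Ux$ and $\tilde Ux$ are $x_t$ and $x_t-\bar x$. Hence $MU=M\tilde U$. For $b>0$ define the commuting matrices

$$V_b=(b/T)\tilde U,\quad \Gamma_b=V_bV_b',\quad \Omega=(I+\Gamma_b)^{-1},\quad \Lambda=I-\Omega,\quad \Upsilon=V_b'\Omega.$$

Writing $\|x\|_\Omega^2=x'\Omega x$, put

$$q_b(a)=\min_\vartheta\|e-V_b\eta a-D\vartheta\|_\Omega^2,$$

$$Q(b)=\|e\|^2-\min_aq_b(a)=\|e\|^2-\min_\theta\|e-H\theta\|_\Omega^2 .$$

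The last expression shows that $Q$ is non-decreasing. If $s=0$, all terms involving $\eta$ are omitted.

### A.1 Preliminary Lemmas

The following lemmas are proved in Appendix C. The first two describe the smoother.

**Lemma A.1.** *For $1\le l<T$ we have $b^2/(2\pi l)^2\le\lambda_l(\Gamma_b)\le b^2/l^2$. Uniformly in $2\le b\le\sqrt T$,*

$$b-K\log b\le\log\det(I+\Gamma_b)\le b+K,\qquad \operatorname{tr}\Lambda=\tfrac b2+O(1),\qquad\operatorname{tr}\Lambda^2=\tfrac b4+O(1).$$

*Moreover, $V_b'\Omega V_b=\Lambda$, $\Upsilon\Upsilon'=\Lambda-\Lambda^2$ and $\Upsilon+\Upsilon'=-(b/T)(\Omega-\iota\iota'/T)$.*

**Lemma A.2.** *Let $b$ and $b_0\le b_1$ be deterministic sequences that diverge and are $o(\sqrt T)$.*

1. *$Q(b)=(1+R^2)b/2+Z_b+O_p(1)$. Here $Z_b=0$ if $R=1$, and otherwise $Z_b/\sqrt{b/2}\overset d\to\mathcal N(0,(1-R^2)(1+3R^2))$.*
2. *$\sup_{b_0\le x\le b_1}|Q(x)/x-(1+R^2)/2|\overset p\to0$.*
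3. *With high probability, $q_b(a)=\|e\|^2-Q(b)+(a-a_b)'\mathcal A_b(a-a_b)$ for all $a$, where $a_b\overset p\to-\rho$ and $\mathcal A_b/b\overset p\to I/2$.*

The next lemma places the search between two smoothers. For a large constant $K_0$, put

$$b_k^-=2k(\log N-\log\log N),\qquad b_k^+=2k(\log N+K_0\log\log N).$$

**Lemma A.3.** *With high probability, $G(S_0\cup J)\le Q(b^+_{|J|})$ for all sets of candidates with $1\le|J|\le2\bar k$. For fixed $k$, with high probability $\max_{|J|=k}G(S_0\cup J)\ge Q(b_k^-)$.*

Together with Lemma A.2(2), this gives

$$G(S_0\cup J)\le(1+R^2+o_p(1))|J|\log N\quad\text{uniformly in }1\le|J|\le2\bar k. \tag{4}$$

It remains to separate the stationary regressors, for which we rotate as in SW. Write $S=S_1\cup J$ with $S_1=S\cap S_0$. Let $B_1$ be an orthonormal basis of the kernel of $\operatorname{Var}(\xi_{S_1,t})$. Fix $F$ such that $(B_1,F)$ is invertible and $F'\xi_{S_1,t}$ is standard normal, taking $F=F_0$ when $S_1=S_0$. Put $\Pi=\operatorname{Cov}(\xi_{J,t},F'\xi_{S_1,t})$.

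Up to deterministic terms, the regressors of $(S,\mathcal I)$ transform into two blocks:

- $X$, containing $F'\zeta_{S_1,t-1}$ and $\zeta_{J,t-1}-\Pi F'\zeta_{S_1,t-1}$;
- $W$, containing $B_1'\zeta_{S_1,t-1}$ and the centred differences in $\mathcal I$.

This transformation and its inverse have bounded norm. Write $X=X^0+X^1$, where $X^0$ is the random walk part and $X^1$ is linear in $u_{t-1}$. Let $G^w(S_1,\mathcal I)$ be the squared norm of the projection of $e$ on $MW$. It is increasing in $S_1$ and depends on $S_1$ only through its cointegration space.

**Lemma A.4.** *The following hold uniformly over $S\supseteq S_\delta$ and $\mathcal I\supseteq S_\pi$ with $|S|,|\mathcal I|\le2\bar k$.*

1. *$G(S)+G^w(S_1,\mathcal I)=O_p(L)$, and*
$$T\log\frac{\mathrm{RSS}(S,\mathcal I)}{\sigma^2\|e\|^2}=-G(S)-G^w(S_1,\mathcal I)+o_p(1).$$
2. *With high probability, the Gram matrix of the detrended regressors has smallest eigenvalue at least $T/K$.*
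3. *Let $\theta$ be the coefficient of $X$ when $e$ is regressed on $(D,X,W)$, and $\theta^0$ that of $X^0$ when $e$ is regressed on $(D,X^0)$. Then $\|\theta-\theta^0\|=o_p(\sqrt L/T)$, and $\|\theta^0\|\le KL/T$ with high probability.*

### A.2 Proofs of Theorems 1–3

**Proof of Theorem 1.** By Lemma A.4(1), $\mathrm{LR}(J)=G(S_0\cup J)-G(S_0)+o_p(1)$ uniformly in $|J|=k$. Lemma A.3 then gives

$$Q(b_k^-)+O_p(1)\le\mathrm{LR}_k^*\le Q(b_k^+)+O_p(1).$$

Since $b_k^\pm=2k\log N+O(\log\log N)$, Lemma A.2(1) shows that for $R<1$ both bounds have the stated limit after centring and scaling. The distribution function of the middle term is squeezed between theirs. For $R=1$, both bounds equal $2k\log N+O_p(\log\log N)$. ∎

**Proof of Theorem 2.** Let $\theta_1$ and $\theta_1^0$ be the first $s$ elements of $\theta$ and $\theta^0$ in the selected model. The least squares error equals $\sigma$ times the coefficient vector from regressing $e$ on the regressors. As $B_1'\xi_{1t}=0$, the linear form $(\hat\delta-\delta)'\xi_t$ equals $\sigma\theta_1'\eta_t$ plus a linear form in $\tilde\xi_t$. The latter vector is uncorrelated with $(\eta_t,e_t)$, so

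$$\operatorname{Cov}(\xi_{1t},\xi_t)(\hat\delta-\delta)=\sigma\operatorname{Cov}(\xi_{1t},\eta_t)\theta_1,\qquad c'(\hat\delta-\delta)=\rho'\theta_1 .$$

Also, $\operatorname{Cov}(\xi_{1t},\epsilon_{y,t})=\sigma\operatorname{Cov}(\xi_{1t},\eta_t)\rho$. Put $b=b_k^+$ and $\hat a=T\theta_1^0/b$. By Lemma A.4(3), $\|\hat a\|\le K$ with high probability, and it suffices to show that $\hat a\overset p\to-\rho$.

Take a deterministic $(1/\log N)$-net of that ball with $O((\log N)^s)$ points. Let $\mathcal R(a,J)$ be the residual sum of squares of $M(e-V_b\eta a)$ on $MU\tilde\Xi_J$. By (8) in Appendix C and a union bound, with high probability $\mathcal R(a,J)\ge q_b(a)$ for every net point $a$ and every $|J|=k$.

Now let $a$ be the net point closest to $\hat a$. Orthogonality of least squares residuals gives

$$\mathcal R(a,\hat J)\le\|e\|^2-G(S_0\cup\hat J)+\|V_b\eta\|^2/(\log N)^2 .$$

The last term is $O_p(1)$, because $\mathbb E\|V_b\eta\|_F^2\le2sb^2$. By Lemma A.2 and Theorem 1,

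$$(a-a_b)'\mathcal A_b(a-a_b)\le Q(b)-G(S_0\cup\hat J)+O_p(1)=o_p(b).$$

Hence $a-a_b\overset p\to0$, and so $\hat a\overset p\to-\rho$. ∎

**Proof of Theorem 3.** (1) Take a model that omits a relevant regressor, and let $Y$ contain the stochastic regressors of its union with the true model. The residual of the original model is $M(\sigma e+Yv)$ for some $v$ with $\|v\|\ge1/K$, by Assumption 2.

By Lemma A.4, $\|MYv\|^2\ge T/K$, while the projection of $e$ on $(D,Y)$ has squared norm $O_p(L)$. The residual sum of squares therefore exceeds that of the true model by at least $T/K$, uniformly and with high probability. The first term of (3) is then larger by at least $T/K$, whereas the true model pays a penalty of only $O(\log N)$.

(2) Write $\hat S=S_1\cup J$ and suppose that $J\neq\emptyset$. By part (1), Lemma A.4(1) and (4),

$$\mathrm{IC}(\hat S,\hat{\mathcal I})-\mathrm{IC}(S_1,\hat{\mathcal I})\ge(\kappa-1-R^2+o_p(1))|J|\log N.$$

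The right side is positive with high probability, contradicting minimality. If $r^*=r$, then also $G^w(S_1,\hat{\mathcal I})=G^w(S_\delta,\hat{\mathcal I})$. Enlarging $S_\delta$ to $S_1$ thus gains at most $G(S_0)+o_p(1)=O_p(1)$, which is less than the diverging penalty.

(3) Fix $m$ and consider the event that $\hat S$ contains at most $m$ candidates. On this event, (4) and $G(S_0)=O_p(1)$ give $G(\hat S)\le(2m+o_p(1))\log N$. Let $J_k$ maximize $G(S_0\cup J)$ over $|J|=k$. Lemmas A.2–A.4 and the monotonicity of $G^w$ yield

$$\frac{\mathrm{IC}(S_0\cup J_k,\hat{\mathcal I})-\mathrm{IC}(\hat S,\hat{\mathcal I})}{\log N}\le\kappa(n+k)-(1+R^2)k+2m+o_p(1).$$

For a sufficiently large fixed $k$, the right side has a negative limit. The competing model is admissible because $\bar k\to\infty$. The event therefore has vanishing probability. ∎

## Appendix B: Bounds on Best-Subset Fits

The notation in this appendix is local. Fix $e\in\mathbb R^T$ and $\Gamma\succeq0$, and put

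$$m(e,\Gamma)=e'(I+\Gamma)^{-1}e,\qquad d(\Gamma)=\log\det(I+\Gamma).$$

Let $x_1,\dots,x_N$ be centred and jointly Gaussian with $\operatorname{Cov}(x_i,x_j)=\Psi_{ij}\Gamma$, where $0\prec\psi_-I\preceq\Psi\preceq\psi_+I$. Let $\mathcal R(J)$ be the squared distance from $e$ to the span of $\{x_j:j\in J\}$. Multiplying $\Gamma$ by a positive number does not change the joint law of these distances.

### B.1 Preliminary Results

Put $\Lambda=\Gamma(I+\Gamma)^{-1}$ and $g=e'\Lambda e=\|e\|^2-m(e,\Gamma)$. Comparing densities on the range of $\Gamma$ gives

$$\frac{d\mathcal N(0,\Gamma)}{d\mathcal N(0,\Lambda)}(x)=\exp\{\|x\|^2/2-d(\Gamma)/2\}. \tag{5}$$

**Lemma B.1.** *If $x\sim\mathcal N(0,\Gamma)$ and $d=d(\Gamma)$, then*

$$\mathbb P\Big(\min_\beta\|e-\beta x\|^2\le m(e,\Gamma)\Big)\ge p(d):=\frac{\exp(-d/2)}{7(1+\sqrt d)}.$$

**Proof.** The case $g=0$ is trivial. Otherwise, under $\mathcal N(0,\Lambda)$ write $x=za+x_0$, where $z=e'x/\sqrt g$ and $a=\Lambda e/\sqrt g$. Then $z$ is standard normal and independent of $x_0$. Moreover, $\|a\|<1$ and $\mathbb E\|x_0\|^2\le\operatorname{tr}\Lambda\le d$.

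Up to a null set, the event is $f(z):=z^2-\|za+x_0\|^2\ge0$. By (5), its probability equals

$$\frac{\exp(-d/2)}{\sqrt{2\pi}}\;\mathbb E\int_{\{f\ge0\}}\exp\{-f(z)/2\}\,dz .$$

At its largest root $z_0$, the quadratic $f$ has slope

$$2\{(a'x_0)^2+(1-\|a\|^2)\|x_0\|^2\}^{1/2}\le2\|x_0\|.$$

Hence $0\le f(z_0+t)\le2t\|x_0\|+t^2\le2$ for $0\le t\le(1+\|x_0\|)^{-1}$. The claim follows from Jensen's inequality and $\sqrt{2\pi}\exp(1)<7$. ∎

### B.2 Main Results

**Theorem B.1.** *For $1\le k\le N$ and $d=d(\Gamma)/k$,*

$$\mathbb P\Big(\min_{|J|=k}\mathcal R(J)>m(e,\Gamma)\Big)\le k^2\varepsilon,\qquad \varepsilon=\frac{\psi_+/\psi_-}{(N-k+1)p(d)}.$$

**Proof.** We may assume $d>0$. We use induction on $k$, holding $d$, $N-k$ and $\psi_\pm$ fixed. Let $\mathcal F$ be the event in question.

Choose $t\in[0,1)$ with $d(t\Gamma)=(k-1)d$. Put $\Omega_t=(I+t\Gamma)^{-1}$ and

$$\mathcal C=\Big\{x:\min_\beta m(e-\beta x,t\Gamma)\le m(e,\Gamma)\Big\}.$$

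This set is a symmetric cone, so $p_0=\mathbb P(x_j\in\mathcal C)$ does not depend on $j$. The matrix $\Gamma^*=(1-t)\Omega_t\Gamma$ satisfies $I+\Gamma^*=\Omega_t(I+\Gamma)$. Thus $d(\Gamma^*)=d$ and $m(\Omega_t^{1/2}e,\Gamma^*)=m(e,\Gamma)$. Lemma B.1 applied to $\Omega_t^{1/2}e$ and $\Gamma^*$ gives $p_0\ge p(d)$.

Let $Z=(Np_0)^{-1}\sum_j1\{x_j\in\mathcal C\}$, and let $(r_{ij})$ be the correlation matrix of $\Psi$. The Hermite expansion of the indicator gives

$$\operatorname{Cov}(1\{x_i\in\mathcal C\},1\{x_j\in\mathcal C\})=\sum_{l\ge1}a_lr_{ij}^l,\qquad a_l\ge0,\quad \sum_la_l\le p_0.$$

Since $\mathcal C$ is symmetric, $a_1=0$. As $\sum_{i,j}r_{ij}^2\le N\psi_+/\psi_-$, we obtain $\operatorname{Var}Z\le\varepsilon$.

We claim that $\mathbb P(\mathcal F\mid x_j)\le(k-1)^2\varepsilon$ whenever $x_j\in\mathcal C$. For $k=1$ this is immediate, because $t=0$. For $k>1$, choose $\beta$ with $m(e-\beta x_j,t\Gamma)\le m(e,\Gamma)$. The vectors $\sqrt t\,(x_i-\Psi_{ij}x_j/\Psi_{jj})$, $i\ne j$, are independent of $x_j$. Their temporal covariance is $t\Gamma$, and their cross-sectional covariance is a Schur complement of $\Psi$, with eigenvalues in $[\psi_-,\psi_+]$. Any $k-1$ of them, together with $x_j$, span the same space as the corresponding $k$ original vectors. The induction hypothesis applied to $e-\beta x_j$ proves the claim.

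Consequently $\mathbb E(Z1_{\mathcal F})\le(k-1)^2\varepsilon$. Since $\mathbb EZ=1$, the Cauchy–Schwarz inequality gives

$$\mathbb P(\mathcal F)\le(k-1)^2\varepsilon+\sqrt{\varepsilon\,\mathbb P(\mathcal F)}.$$

This implies $\sqrt{\mathbb P(\mathcal F)}\le k\sqrt\varepsilon$. ∎

**Theorem B.2.** *Suppose that $\lambda_l(\Gamma)\le b^2/l^2$ for all $l$, that $1\le k=|J|\le\min(b,T)$, and that $h\ge1$. Then, for an absolute constant $K$,*

$$\mathbb P\big(\mathcal R(J)<m(e,\Gamma)\big)\le(Khb/k)^{3k}\exp\{-d(\Gamma)/2\}+\exp(-kh).$$

**Proof.** If $g=0$, then $\Gamma e=0$ and the event is null, so let $g>0$. After a change of basis, the span is that of a $T\times k$ matrix $Y$ with independent $\mathcal N(0,\Gamma)$ columns. In an eigenbasis of $\Gamma$, the rows of $Y$ are $\sqrt{\lambda_l}\,v_l'$ with independent $v_l\sim\mathcal N(0,I_k)$.

*Step 1: the size of $Y$.* Let $\omega=\sum_l\|v_l\|^2/\max(k,l)^2$. We have $(1-x)^{-1/2}\le\exp(x)$ on $[0,1/2]$ and $\sum_lk^2/\max(k,l)^2\le2k$. Hence $\mathbb E\exp(k^2\omega/4)\le\exp(k^2)$, and the event $\mathcal E=\{\omega\le8h\}$ fails with probability at most $\exp(-kh)$.

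On $\mathcal E$ we have $\|Y\|^2\le\nu:=8hb^2k^2$. Split $Y$ into its first $k$ rows and the rest, and recall that $\det(I+P_1+P_2)\le\det(I+P_1)\det(I+P_2)$ for $P_1,P_2\succeq0$. Hadamard's inequality and the arithmetic–geometric mean inequality then give, on $\mathcal E$,

$$\det(I+Y'Y/k)\le\frac{b^{2k}}{(k!)^2}(1+\omega)^k\Big(1+\frac{b^2\omega}{k^2}\Big)^k\le\Big(\frac{27hb^2}{k^2}\Big)^{2k}. \tag{6}$$

*Step 2: a function with small mean.* Put $\theta=1-1/\nu$ and

$$\varphi(x)=\min\Big[1,\ \exp\Big\{\frac{\theta(e'x)^2}{2g}-\frac{\|x\|^2}2\Big\}\Big].$$

By (5), $\mathbb E\varphi(x)\le\sqrt\nu\exp\{-d(\Gamma)/2\}$ for $x\sim\mathcal N(0,\Gamma)$. Moreover, $\varphi(tx)\le\varphi(x)$ for $t\ge1$. For $u\sim\mathcal N(0,I_k/k)$ independent of $Y$, it follows that

$$\mathbb E\big[\varphi(Yu)1\{\|u\|\ge1\}\big]\le\sqrt\nu\exp\{-d(\Gamma)/2\}. \tag{7}$$

*Step 3: its size when the fit is good.* Fix $Y$ in $\mathcal E\cap\{\mathcal R(J)<m(e,\Gamma)\}$. The projection of $e$ on the span of $Y$ then has squared norm above $g$. Let $a$ be the unit vector in its direction. We have

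$$\varphi(Yu)\ge\exp(-u'Pu/2),\qquad P=Y'(I-\theta aa')Y.$$

Here $0\preceq P\preceq Y'Y$. Because $a$ lies in the span of $Y$, we also have $\lambda_k(P)\le(1-\theta)\|Y\|^2\le1$.

Integrate over $u$ in an eigenbasis of $P$, restricting the last coordinate to $1\le|u_k|\le2$. That coordinate contributes at least $\exp(-5k)$, and coordinate $l<k$ contributes $(1+\lambda_l(P)/k)^{-1/2}$. Therefore

$$\mathbb E\big[\varphi(Yu)1\{\|u\|\ge1\}\mid Y\big]\ge\exp(-5k)\det(I+Y'Y/k)^{-1/2}.$$

Combining this with (6), (7) and $\sqrt\nu\le\sqrt{8h}\,(b/k)\exp(k)$ completes the proof. ∎

## Appendix C: Additional Proofs

**Proof of Lemma A.1.** The non-zero eigenvalues of $\tilde U$ have real part $-1/2$, which gives the last identity. The other two identities follow because circulant matrices commute.

The non-zero eigenvalues of $\Gamma_b$ are $b^2/\{4T^2\sin^2(\pi l/T)\}$ for $-T/2<l\le T/2$, $l\ne0$. The eigenvalue bounds follow from $2x/\pi\le\sin x\le x$ on $[0,\pi/2]$.

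Let $f(x)$ be $\log(1+x)$, $x/(1+x)$ or $x^2/(1+x)^2$. Each is increasing and Lipschitz on $[0,\infty)$, with $f(0)=0$. Since $0\le\sin^{-2}x-x^{-2}\le1$ on $(0,\pi/2]$,

$$\operatorname{tr}f(\Gamma_b)=2\sum_{l\ge1}f\big(b^2/(2\pi l)^2\big)+O(b^2/T).$$

The integrals $2\int_0^\infty f(b^2/(2\pi x)^2)\,dx$ equal $b$, $b/2$ and $b/4$. By monotonicity, each sum lies below its integral and differs from it by at most the contribution of $(0,1)$. That contribution is $O(\log b)$ in the first case and $O(1)$ in the other two. ∎

**Proof of Lemma A.2.** Choose a basis $D_0$ of the span of $D$ with $D_0'\Omega D_0=I_2$. The entries of $f_0=D_0'\Omega e$ and $f_1=D_0'\Omega V_b\eta$ are centred Gaussian with variance at most one, since $\Omega^2\preceq\Omega$ and $\Omega\Gamma_b\Omega\preceq\Omega$. Put

$$g=\eta'\Upsilon e-f_1'f_0,\qquad\mathcal A_b=\eta'\Lambda\eta-f_1'f_1.$$

Then $q_b(a)=e'\Omega e-\|f_0\|^2-2a'g+a'\mathcal A_ba$, so that

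$$Q(b)=e'\Lambda e+\|f_0\|^2+g'\mathcal A_b^{-1}g,\qquad a_b=\mathcal A_b^{-1}g .$$

By Lemma A.1, $\operatorname{tr}\Upsilon=-b/2+O(1)$ and $\|\Lambda\|_F^2+\|\Upsilon\|_F^2=O(b)$. Thus $e'\Lambda e+\|f_0\|^2$, $g$ and $\mathcal A_b$ differ from $b/2$, $-\rho b/2$ and $(b/2)I$ by terms with mean square $O(b)$. This proves part (3).

By Chebyshev's inequality, for every $\varepsilon>0$ it also gives

$$\mathbb P\big(|Q(b)/b-(1+R^2)/2|>\varepsilon\big)\le K_\varepsilon/b.$$

Summing over the grid $b_0(1+\varepsilon)^j$ and using the monotonicity of $Q$ proves part (2).

For part (1), note that

$$g'\mathcal A_b^{-1}g=-2\rho'g-\rho'\mathcal A_b\rho+(g+\mathcal A_b\rho)'\mathcal A_b^{-1}(g+\mathcal A_b\rho),$$

where the last term is $O_p(1)$. Let $e^\parallel=\eta\rho$ and $e^\perp=e-e^\parallel$. These are independent Gaussian white noise vectors with variances $R^2$ and $1-R^2$. Substitution gives

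$$Q(b)=-2e^{\parallel\prime}\Upsilon e^\parallel+e^{\perp\prime}\Lambda e^\perp+2e^{\parallel\prime}(\Lambda-\Upsilon)e^\perp+O_p(1).$$

The first term equals $(b/T)e^{\parallel\prime}(\Omega-\iota\iota'/T)e^\parallel=R^2b+O_p(1)$. The next two have total mean $(1-R^2)b/2+O(1)$. Let $Z_b$ be their centred sum, which vanishes if $R=1$.

By Lemma A.1,

$$\|\Lambda-\Upsilon\|_F^2=\operatorname{tr}\Lambda-\operatorname{tr}\{\Lambda(\Upsilon+\Upsilon')\}=b/2+O(1).$$

Hence

$$\operatorname{Var}Z_b=2(1-R^2)^2\tfrac b4+4R^2(1-R^2)\tfrac b2+O(1)=\tfrac b2(1-R^2)(1+3R^2)+O(1).$$

After diagonalization, $Z_b$ is a weighted sum of independent centred $\chi^2_1$ variables with bounded weights. For $R<1$ its variance diverges, so Lyapunov's theorem applies. ∎

**Proof of Lemma A.3.** Condition on $(\eta,e)$, and let $M_H$ project on the orthogonal complement of $H$. The columns of $(b/T)M_HU\tilde\Xi$ satisfy the assumptions of Appendix B with $\Gamma=M_H\Gamma_bM_H$. For the target $M_He$ we have $\mathcal R(J)=\|e\|^2-G(S_0\cup J)$. The variational formula for ridge regression gives

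$$m(M_He,\Gamma)=\min_{v,\theta}\big\{\|e-H\theta-V_bv\|^2+\|v\|^2\big\}=\|e\|^2-Q(b).$$

By interlacing, $\lambda_l(\Gamma)\le b^2/l^2$ and $0\le d(\Gamma_b)-d(\Gamma)\le(s+2)\log(1+b^2)$. Lemma A.1 therefore yields $b-K\log b\le d(\Gamma)\le b+K$.

For fixed $k$ and $b=b_k^-$, we get $p(d(\Gamma)/k)\ge\sqrt{\log N}/(KN)$. Theorem B.1 proves the lower bound.

For $b=b_k^+$ with $k\le2\bar k$, we have $\log b\le Kk\log\log N$. Apply Theorem B.2 with $h=2\log N$ and sum over at most $N^k$ sets. For $K_0$ large enough and all large $N$,

$$\mathbb P\Big(\min_{|J|=k}\mathcal R(J)<m(M_He,\Gamma)\ \Big|\ \eta,e\Big)\le(\log N)^{-(s+1)k}+N^{-k}. \tag{8}$$

Summing over $k$ proves the upper bound.

The derivation of (8) is unchanged if $M_H$ is replaced by $M$ and $e$ by $e-V_b\eta a$ for a fixed $a$. In that case $m(\cdot,\cdot)$ equals $q_b(a)$. This is the version used in the proof of Theorem 2. ∎

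**Proof of Lemma A.4.** All sample bounds below hold with high probability, simultaneously for all models considered.

*Population moments.* The rows of $W$ and $X^1$ are stationary linear processes with summable coefficients and covariance matrices of bounded norm. They are uncorrelated with the contemporaneous $e_t$, by the definition of $\epsilon_{y,t}$.

The covariance matrix of a row of $W$ is also bounded below. Indeed, a unit linear combination of its entries equals $\sum_{j=0}^{p+1}a_j'\zeta_{t-j}$ with $\sum_j\|a_j\|^2\ge1/K$. Its loadings on $\epsilon_t,\dots,\epsilon_{t-p-1}$ are obtained from the $a_j$ through a block triangular matrix, with identity diagonal blocks and a fixed number of bounded other blocks. That matrix has a bounded inverse, and $\Sigma\succeq K^{-1}I$.

*Sample moments.* The Hanson–Wright inequality (Rudelson and Vershynin, 2013) states that, for a standard Gaussian vector $v$ and a fixed matrix $P$,

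$$\mathbb P\big(|v'Pv-\operatorname{tr}P|>K(\|P\|_F\sqrt x+\|P\|x)\big)\le2\exp(-x).$$

Across all models there are only $O(N)$ distinct columns, so we may take $x=3\log N$ and use a union bound over pairs.

For two columns $w,\tilde w$ of $(W,X^1,e)$, the form $w'M\tilde w$ has $\|P\|\le K$, $\|P\|_F\le K\sqrt T$ and mean $T\,\mathbb E(w_t\tilde w_t)+O(1)$. It is therefore within $K\sqrt{T\log N}$ of $T\,\mathbb E(w_t\tilde w_t)$.

For a column $U\xi$ of $X^0$, the form $\xi'U'Mw$ has $\|P\|_F\le K\|U\|_F\le KT$. Its mean is $O(T)$: summability gives $\sum_t\sum_{i<t}|\mathbb E(\xi_iw_t)|\le KT$, and the rank two projection $I-M$ contributes at most $K\|U\|$. The form is therefore at most $KT\log N$ in absolute value.

Since $\bar k\sqrt{T\log N}=o(T)$, we conclude that

$$\begin{gathered}W'MW\succeq (T/K)I,\qquad \|MX^1\|^2\le KT,\\ \|(W,X^1)'Me\|\le K\sqrt{TL},\qquad\|X^{0\prime}MW\|\le KTL.\end{gathered} \tag{9}$$

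*The integrated block.* We follow the eigenvector argument of Zhang, Robinson and Yao (2019), SW, and Mei and Shi (2024). Write $X^0=U\Xi^0$. The rows of $\Xi^0$ are i.i.d. Gaussian with covariance $\operatorname{diag}\{I,\operatorname{Var}(\xi_{J,t}\mid\xi_{S_1,t})\}\succeq K^{-1}I$.

Put $m=\lceil128L\rceil$, and let $E_m$ contain the first $m$ eigenvectors of $U'MU$. By interlacing and Lemma A.1, $\lambda_m(U'MU)\ge T^2/(Km^2)$.

An $m\times j$ standard Gaussian matrix has smallest singular value at least $\sqrt m-\sqrt j-x$, except with probability $\exp(-x^2/2)$ (Davidson and Szarek, 2001, Theorem II.13). Apply this to the standardized $E_m'\Xi^0$ with $x=\sqrt m/4$, and sum over at most $\exp(3L)$ sets $S$. This gives

$$X^{0\prime}MX^0\succeq \frac{T^2}{KL}I. \tag{10}$$

*Comparison of the regressions.* Let $\mathcal G=(X,W)'M(X,W)$ and $\mathcal G_0=\operatorname{diag}(X^{0\prime}MX^0,W'MW)$. Define the normalized scores

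$$v=\mathcal G_0^{-1/2}(X,W)'Me,\qquad v_0=\mathcal G_0^{-1/2}(X^0,W)'Me.$$

By (9) and (10),

$$\|\mathcal G_0^{-1/2}\mathcal G\mathcal G_0^{-1/2}-I\|\le KL^{3/2}/\sqrt T,\qquad\|v-v_0\|\le KL/\sqrt T. \tag{11}$$

Part (2) follows, since $\mathcal G_0\succeq(T/K)I$ and the rotation and its inverse are bounded.

By (4) and (9), $\|v_0\|^2\le G(S)+G^w(S_1,\mathcal I)\le KL$. By (11), the sum of squares explained by $M(X,W)$ differs from $\|v_0\|^2$ by at most $KL^{5/2}/\sqrt T=o(1)$. The model contains all relevant regressors, so

$$\mathrm{RSS}(S,\mathcal I)/\sigma^2=\|e\|^2-G(S)-G^w(S_1,\mathcal I)+o_p(1).$$

Expanding the logarithm and using $\|e\|^2=T+O_p(\sqrt T)$ proves part (1).

Finally, (11) shows that the coefficient vectors $\mathcal G^{-1}\mathcal G_0^{1/2}v$ and $\mathcal G_0^{-1/2}v_0$ differ by at most $KL^2/\sqrt T=o(1)$ after multiplication by $\mathcal G_0^{1/2}$. Together with (10) and $\|v_0\|^2\le KL$, this proves part (3). ∎
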